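\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\theoremstyle{definition}
\newtheorem{Defn}{Definition}[section]
\newtheorem{Lem}[Defn]{Lemma}
\newtheorem{Thm}[Defn]{Theorem}
\newtheorem{Eg}{Example}[section]
\newtheorem{Prin}{Principle}[section]

\newcommand{\Ax}{\mathit{Ax}}
\newcommand{\Foe}{\mathit{Foe}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CPL}{\mathrm{CPL}}

\title{A Frequency Principle for Plausible Reasoning\\
and Coherent Plausible Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Billington proposed principles for logics of plausible reasoning and showed that his Propositional Plausible Logic (PPL) obeys them. Their consistency guarantee concerns two conclusions at a time. We require instead that any finitely many conclusions be probable under one distribution on the models of the facts. PPL fails this requirement. We define Coherent Plausible Logic (CPL), which on finite propositional descriptions obeys all the principles and meets the requirement with probability $2/3$. No logic that obeys the principles can guarantee more. The guarantee, and all the principles except termination, extend to infinite and first-order descriptions under a chain condition on priorities. Provability in finite propositional CPL at this threshold is $\Pi^p_2$-complete, whereas two of the three plausible algorithms of PPL are PSPACE-complete.
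\end{abstract}

\section{Introduction}

We consider reasoning from facts together with statements that are only usually true, when no probabilities are supplied. The conclusions of such reasoning need not be jointly satisfiable: each ticket of a lottery will probably lose, and yet one will win. But each conclusion is supposed to hold more often than it fails. So there should be at least one population of cases in which every conclusion does so.

Billington (2017) set out principles for this kind of reasoning. His main result is that one logic, Propositional Plausible Logic (PPL), satisfies all of them. Its consistency component (his Theorem 7.4(1)) is \emph{strong 2-consistency}: any two conclusions are satisfiable together with the facts. This is also the guarantee required by the latest, first-order, version of the principles (Billington, 2026). It is much weaker than the intended meaning. We shall see that PPL can prove $n$ formulas whose average probability is at most $2/n$ under every distribution.

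Our first aim is to strengthen Billington's result by replacing strong 2-consistency with the best probability guarantee that his principles allow. We define Coherent Plausible Logic (CPL) and prove the following (Theorems \ref{T:coh} and \ref{T:main}).
\begin{quote}
On finite propositional descriptions CPL satisfies all of Billington's formally listed principles, and for each description a single distribution on the models of the facts gives every conclusion probability at least $2/3$. The principles are incompatible with any larger constant.
\end{quote}
The threshold is a parameter of CPL. With the threshold `more than one half' CPL also gives the right answers for fair lotteries of every size. Everything except termination carries over to infinite and first-order descriptions whose priorities satisfy a chain condition.

Our second aim is to find what the stronger guarantee costs. CPL proves only formulas that PPL proves. The two agree when the rules that can fire are jointly probable, and they agree on literals in finite acyclic literal descriptions. In finite propositional descriptions, a conflict in one part has no effect on a part with different atoms. At either of the two thresholds, provability in finite propositional CPL is $\Pi^p_2$-complete, and it takes polynomial time when description and query use only literals. We show that the algorithms $\psi$ and $\beta$ of PPL are PSPACE-complete even in that case.

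Section \ref{S:classical} contains the classical notions we need. Section \ref{S:principles} recalls the principles and adds ours, and Section \ref{S:related} discusses earlier work. CPL is defined in Section \ref{S:CPL} and tried on examples in Section \ref{S:examples}. Its properties are stated in Section \ref{S:properties}, and Section \ref{S:conclusion} concludes. The proofs follow in three appendices.

\section{Coherent Sets of Classical Formulas}\label{S:classical}

The language is classical, either propositional or first-order. In the second case `formula' means `sentence', and the atoms in our examples are distinct ground atoms. Fix a satisfiable set $\Ax$ of formulas, the \textbf{axioms}. A \textbf{world} is a model of $\Ax$, and a \textbf{fact} is a formula true in every world. A \textbf{list} is a non-empty finite sequence, with repetitions allowed.

\begin{Defn}
A \textbf{standard} is a non-empty interval $J\subseteq(1/2,1]$ that contains $1$. The \textbf{majority standard} is $(1/2,1]$ and the \textbf{two-thirds standard} is $[2/3,1]$.
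\end{Defn}

From now on $J$ is a fixed standard.

\begin{Defn}\
\begin{compactenum}[1)]
\item The \textbf{score} of a world on a list of formulas is the fraction of the entries that are true in that world. A set $F$ of formulas is \textbf{coherent} iff for every list of members of $F$ some world has a score in $J$.
\item An \textbf{urn} is a list of worlds. The \textbf{frequency} of $f$ in an urn is the fraction of the entries in which $f$ is true. An urn \textbf{fits} $F$ iff each member of $F$ has a frequency in $J$.
\end{compactenum}
\end{Defn}

A set is coherent iff all its finite subsets are, and $\{f\}$ is coherent iff $f$ is true in some world. Any two members of a coherent set are true in a common world, because $1/2\notin J$. More generally, if $1-1/k\notin J$ then any $k$ members are.

The next lemma is a known form of the minimax theorem (compare Kelley, 1959).

\begin{Lem}\label{L:urn}
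A finite set of formulas is coherent iff some urn fits it.
\end{Lem}

\section{Principles of Plausible Reasoning}\label{S:principles}

\subsection{Billington's Principles}

A situation consists of axioms and plausible information. A logic has one factual algorithm and some plausible algorithms. Unless stated otherwise, the following conditions apply to each plausible algorithm.
\begin{compactenum}[P1)]
\item \emph{Representation and information.} Facts are distinguished from plausible statements, and conclusions are no more precise than their sources.
\item \emph{Evidence.} A formula is proved exactly when its support sufficiently outweighs its opposition.
\item \emph{Non-monotonicity.} Enlarging a situation can remove a conclusion.
\item \emph{Conjunction.} In some situation $f$ and $g$ are proved and $f\wedge g$ is not. But the conjunction of a fact and a conclusion is always a conclusion.
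\item \emph{Disjunction.} In some situation $f\vee g$ is proved and neither disjunct is.
\item \emph{Facts.} Every algorithm proves the facts, and the factual one proves nothing else.
\item \emph{Right weakening.} If $f$ is proved and $\Ax\cup\{f\}\models g$ then $g$ is proved.
\item \emph{Consistency.} Any two conclusions are true in a common world (strong 2-consistency). In some situation three conclusions are jointly unsatisfiable (non-3-consistency).
\item \emph{Many algorithms.} There are named algorithms that are factual, ambiguity blocking, and ambiguity propagating (see Subsection \ref{S:ambiguity}).
\item \emph{Included middle.} There are at least three truth values.
\item \emph{No reasoning by cases.} In some situation $f$ is proved after adding the axiom $g$, and after adding the axiom $h$, but not after adding $g\vee h$.
\item \emph{Termination.} Every algorithm halts and says whether the given formula is provable.
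\end{compactenum}
This list covers the principles of Billington (2017) and the formally stated principles of Billington (2026), from which P11 comes. He permits some exceptions for tautologies in P4, P6 and P7, so our versions imply his. P1 and P2 are informal, as they are in his papers.

\subsection{Frequency}

The following example shows what P8 leaves out.

\begin{Eg}[The committee example]\label{E:committee}
There are $n\geq4$ candidates for two seats. Let $c_i$ say that $a_i$ is true and that at most two of $a_1,\dots,a_n$ are true. For each $i$, some source reports that $c_i$ is likely.
\end{Eg}

Any two of the $c_i$ can hold together, so P8 allows us to accept every report. But no world satisfies three of them, so in any urn their average frequency is at most $2/n$. They cannot all be likely.

\begin{Prin}[The Frequency Principle at $J$]
In every situation, the conclusions of each plausible algorithm should form a coherent set.
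\end{Prin}

Strong 2-consistency is exactly this condition restricted to lists of length two. Like it, the Frequency Principle is a consistency requirement. It asks that a suitable urn exist, and does not identify that urn with the real frequencies.

\begin{Thm}[Limits]\label{T:limits}\
\begin{compactenum}[1)]
\item If any two of $n\geq2$ formulas are true in a common world, then some urn gives each of them frequency at least $2/n$.
\item If an algorithm satisfies non-3-consistency and the Frequency Principle at $J$, then $2/3\in J$.
\item Suppose an algorithm satisfies the Frequency Principle at $J$ and, for each $n$, proves in a situation with exactly $n$ exclusive outcomes every disjunction of more than half of them. Then $J$ is the majority standard.
\end{compactenum}
\end{Thm}

By part (1) and Example \ref{E:committee}, the probability guaranteed by strong 2-consistency is exactly $2/n$. Parts (2) and (3) explain our interest in the two named standards.

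\section{Some Related Logics}\label{S:related}

The closest logics are PPL and its first-order successor (Billington, 2017, 2026). CPL takes from PPL its rules, its priorities, and its three ways of assessing opposing rules. Section 4 of the earlier paper argues that default logic, circumscription, preferential logics and many other systems violate the principles. Our formal comparisons are with PPL only.

Accepting what is highly probable, and the resulting loss of conjunction, go back to Kyburg (1961). Conditions on lists that ensure the existence of a measure are due to Kelley (1959) and Scott (1964). Knight (2002) measured the consistency of a set of formulas by the largest probability that its members can have simultaneously, and coherence is a threshold on his measure. Modal logics of probability above one half are treated by van Eijck and Renne (2014), following Lenzen. These works say which sets of beliefs are jointly probable. Our problem is to derive such a set from conflicting, chained and prioritised rules.

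The construction combines coherence with two known techniques. The first is the alternating fixed point of Van Gelder (1993); a well-founded defeasible logic was given by Maher and Governatori (1999). The second is the greedy selection of preferred subtheories by Brewka (1989), in which we replace satisfiability by coherence. The hypothesis of Theorem \ref{T:keep}(1) resembles the safety condition of Alchourr\'on and Makinson (1985).

As to complexity, ordinary propositional defeasible logic takes linear time (Maher, 2001), and sceptical default reasoning is $\Pi^p_2$-complete (Gottlob, 1992). We know of no earlier classification for PPL.

\section{Coherent Plausible Logic (CPL)}\label{S:CPL}

\subsection{Descriptions}

A \textbf{rule} $r$ has a finite set $A(r)$ of formulas, its antecedents, and a formula $c(r)$, its consequent. It is \textbf{strict}, \textbf{defeasible}, or a \textbf{warning}. A defeasible rule is written $A(r)\Rightarrow c(r)$. A strict rule must have at most one antecedent and satisfy $\Ax\cup A(r)\models c(r)$. As in PPL, its consequent may also be a countable conjunction; Section \ref{S:classical} applies to these without change. A set of rules is coherent, or is fitted by an urn, iff its set of consequents is.

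For a set $S$ of rules put
\[
S[f]=\{r\in S : c(r)\text{ is true in some world and }\Ax\cup\{c(r)\}\models f\}.
\]
The \textbf{team} $S^+[f]$ consists of the strict and defeasible rules in $S[f]$.

\begin{Defn}
A \textbf{description} is a triple $\D=(\Ax,R,>)$, where $\Ax$ is satisfiable, $R$ is a set of rules, and $>$ is an acyclic relation on $R$ that satisfies the \textbf{chain condition}: if $F$ is a finite set of non-facts then $\bigcup_{f\in F}R^+[f]$ contains no infinite chain $r_1<r_2<\cdots$. If $t>s$ we call $s$ \textbf{inferior} to $t$.

$\D$ is \textbf{finite} iff $\Ax$ and $R$ are finite and all consequents are formulas. It is \textbf{literal} iff it is propositional, has no strict rules, and all its axioms, antecedents and consequents are literals. A literal description is \textbf{acyclic} iff the graph with an arc from the atom of each antecedent of a rule to the atom of its consequent has no cycle.
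\end{Defn}

The chain condition holds whenever $R$ is finite, or $>$ has no infinite ascending chain.

The inputs of PPL, called \textbf{plausible theories}, are propositional descriptions of a special form. Their axioms are clauses, their strict rules are generated from the axioms, and all their evaluation trees are finite. We use only the following properties. Their strict rules meet our condition (Billington, 2017, Lemma A.4). The finiteness of the trees makes the recursion in Definition \ref{D:PPL} well-founded. It also makes $R^+[f]$ finite for each non-fact $f$, which gives the chain condition. A finite propositional description with only literal axioms and no strict rules is a plausible theory. We omit PPL's strict rule $\{\}\to\bigwedge\Ax$, since it supports no non-fact and opposes only formulas whose team is empty.

\subsection{The Proof Relation of PPL}

The factual algorithm $\varphi$ proves exactly the facts. The plausible algorithms are $\pi$, $\psi$ and $\beta$, and they have co-algorithms $\pi'$, $\psi'$ and $\beta'$. Throughout, $\alpha$ ranges over the first three and $\gamma$ over all six, with $\gamma''=\gamma$. Put
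\[
\Foe(\gamma,f,r)=
\begin{cases}
\{s\in R[\neg f]: s\not<r\} & \text{if }\gamma\in\{\pi,\psi,\beta,\beta'\},\\
\{s\in R[\neg f]: s>r\} & \text{if }\gamma=\psi',\\
\{\} & \text{if }\gamma=\pi'.
\end{cases}
\]
A \textbf{history} $H$ is a finite sequence of distinct entries of the forms $\gamma r$ and $\gamma' r$, and $H+e$ is $H$ followed by $e$.

\begin{Defn}[Billington, 2017, Definition 5.9]\label{D:PPL}
In a plausible theory, $(\gamma,H)\vdash f$ holds for every fact $f$. For a non-fact $f$ it holds iff there is $r\in R^+[f]$ such that $\gamma r\notin H$, $(\gamma,H+\gamma r)\vdash A(r)$, and each $s\in\Foe(\gamma,f,r)$ is either
\begin{compactenum}[a)]
\item \textbf{beaten}: some $t\in R^+[f]$ has $t>s$, $\gamma t\notin H$ and $(\gamma,H+\gamma t)\vdash A(t)$; or
\item \textbf{disabled}: $\gamma's\notin H$ and $(\gamma',H+\gamma's)\nvdash A(s)$.
\end{compactenum}
A set is proved iff each of its members is, and $\gamma\vdash f$ means $(\gamma,())\vdash f$.
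\end{Defn}

\subsection{The Proof Algorithms of CPL}

CPL works in two steps. The first finds the rules that must be taken seriously as opponents. It uses the condition above, with two sets of rules in place of the recursive calls: a set $S$ that may support, and a set $U$ that may oppose.

\begin{Defn}\label{D:test}
Let $S,U\subseteq R$.
\begin{compactenum}[1)]
\item $f$ \textbf{passes the $\gamma$-test for} $(S,U)$ iff $f$ is a fact, or there is $r\in S^+[f]$ such that each member of $U\cap\Foe(\gamma,f,r)$ is inferior to some member of $S^+[f]$.
\item $N_\gamma(S,U)$ is the set of rules all of whose antecedents pass the $\gamma$-test for $(S,U)$.
\item $G_\gamma(U)$ is the least fixed point of $S\mapsto N_\gamma(S,U)$.
\item $S_\gamma$ is the least fixed point of $G_\gamma\circ G_{\gamma'}$, and $U_\gamma=G_{\gamma'}(S_\gamma)$.
\end{compactenum}
\end{Defn}

The fixed points exist because $N_\gamma$ is increasing in $S$ and decreasing in $U$, so that each $G_\gamma$ reverses inclusion. Note that $S_\gamma=G_\gamma(U_\gamma)=N_\gamma(S_\gamma,U_\gamma)$. The $\pi'$-test ignores $U$, so $G_{\pi'}$ is constant. We call its value $R_0$, the set of \textbf{reachable} rules. Lemma \ref{L:chain} shows that $S_\alpha\subseteq U_\alpha\subseteq R_0$.

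The tests consider opponents one at a time, which is why they miss the conflict in Example \ref{E:committee}. The second step lets opponents act together.

\begin{Defn}\label{D:hearing}\
\begin{compactenum}[1)]
\item A \textbf{hearing} is a well-ordered set $W\subseteq R$ in which $t$ precedes $s$ whenever $t,s\in W$ and $t>s$.
\item A rule $r\in W$ is \textbf{kept} iff $r$ and the rules kept before it form a coherent set.
\item Let $S\subseteq U$. A formula $f$ \textbf{wins for} $(S,U)$ iff $f$ is a fact, or every hearing $W$ with $S^+[f]\subseteq W\subseteq U$ keeps some member of $S^+[f]$.
\end{compactenum}
\end{Defn}

So the opposition chooses which other rules are heard, and in what order, subject to the priorities. The team needs one survivor whatever the choice. A non-fact with an empty team loses, as the empty hearing shows.

For $S\subseteq S_\alpha$ let $M_\alpha(S)$ be the set of rules all of whose antecedents win for $(S,U_\alpha)$. By Lemma \ref{L:win}, $M_\alpha$ is an increasing map from subsets of $S_\alpha$ to subsets of $S_\alpha$.

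\begin{Defn}
Let $D_\alpha$ be the least fixed point of $M_\alpha$. Define $\hat\alpha\vdash f$ iff $f$ wins for $(D_\alpha,U_\alpha)$. The logic $\CPL_J$ has the factual algorithm $\varphi$ and the plausible algorithms $\hat\pi$, $\hat\psi$ and $\hat\beta$. For an algorithm $\lambda$ of either logic, $\D(\lambda)$ is the set of formulas that $\lambda$ proves from $\D$.
\end{Defn}

\subsection{A Truth Theory}

We assign truth values as PPL does. Relative to an algorithm, $f$ is \textbf{usually true} if $f$ is proved, \textbf{usually false} if $\neg f$ is proved, and \textbf{undetermined} otherwise. By Theorem \ref{T:coh} the cases are exclusive. By Theorem \ref{T:rw}, the conjuncts of a usually true conjunction are usually true, and so is a disjunction with a usually true disjunct.

\section{Examples}\label{S:examples}

In this section $2/3\in J$, and we use the theorems of Section \ref{S:properties}, apart from Theorem \ref{T:main}. There are no axioms, strict rules or priorities other than those mentioned. A rule whose antecedents are all facts belongs to $R_0$ and to every $S_\gamma$, $U_\gamma$ and $D_\alpha$.

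\subsection{The Non-Monotonicity Example}\label{S:nonmon}

From the single rule $\{\}\Rightarrow a$ each $\hat\alpha$ proves $a$. After the axiom $\neg a$ is added, the team of $a$ is empty. Then $a$ is unprovable and $\neg a$ is a fact.

\subsection{The Ambiguity Puzzle}\label{S:ambiguity}

The rules are
\[
r_1:\{\}\Rightarrow a,\qquad r_2:\{\}\Rightarrow\neg a,\qquad r_3:\{\}\Rightarrow b,\qquad r_4:\{a\}\Rightarrow\neg b.
\]
An algorithm \emph{blocks} ambiguity if it proves $b$ and not $\neg b$, and \emph{propagates} it if it proves neither.

As $r_2\in S_\beta$, the atom $a$ fails the $\beta'$-test for $(U_\beta,S_\beta)$. So $U_\beta=\{r_1,r_2,r_3\}$. Its only minimal incoherent subset is $\{r_1,r_2\}$, and hence $\hat\beta\vdash b$ by Theorem \ref{T:keep}(1). By Theorems \ref{T:coh} and \ref{T:hier}, no $\hat\alpha$ proves $\neg b$. On the other hand $U_\pi=U_\psi=R$, and the hearing $(r_4,r_3)$ does not keep $r_3$. Thus $\hat\beta$ blocks ambiguity, while $\hat\pi$ and $\hat\psi$ propagate it.

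\subsection{The $n$-lottery Examples}\label{S:lottery}

The axioms say that exactly one of $s_1,\dots,s_n$ is true. There is a rule $\{\}\Rightarrow\bigvee K$ for each set $K$ of more than half of the $s_i$, and PPL's strict rules may be included. In the urn that contains each outcome once, each $\bigvee K$ has frequency at least $q_n=(\lfloor n/2\rfloor+1)/n$.

Suppose $q_n\in J$. This holds for $n=2,3,4$, and under the majority standard it holds for every $n$. By Theorem \ref{T:keep}(2), $\hat\alpha$ proves a formula built from the $s_i$ iff it is true for more than half of the outcomes.

So for $n=3$ the jointly unsatisfiable formulas $\neg s_1$, $\neg s_2$ and $s_1\vee s_2$ are proved, while $\neg s_1\wedge\neg s_2$, $s_1$ and $s_2$ are not. For $n=4$ the formulas $\neg s_1$, $s_1$ and $s_1\vee s_2$ take the three different truth values.

\subsection{The 7-lottery Example}\label{S:seven}

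This situation is from Billington (2026). The axioms are those of the 7-lottery. Let $g=\neg s_1\wedge\neg s_2$, $h=\neg s_3\wedge\neg s_4$ and $f=s_5\vee s_6\vee s_7$. We use the seven rules $\{\}\Rightarrow\neg s_i$ together with
\[
u:\{\}\Rightarrow\neg f,\qquad t_g:\{g\}\Rightarrow f,\qquad t_h:\{h\}\Rightarrow f,\qquad t_g>u,\qquad t_h>u.
\]
No rule without antecedents supports $g$ or $h$, so $t_g,t_h\notin R_0$. The urn of outcomes $1,2,3,4$ fits $R_0$. By Theorem \ref{T:keep}(2), $\neg f$ is proved and $f$ is not. Adding the axiom $g\vee h$ changes nothing, since it is already a fact.

Now add the axiom $g$ instead. Then $t_g\in D_\alpha$. The urn of outcomes $5,6,7$ fits $R-\{u\}$, so every incoherent set of rules contains $u$. Hence $f$ is proved, by Theorem \ref{T:keep}(1). The same argument applies to $h$.

\subsection{The Committee Example}\label{S:committee}

The rules are $r_i:\{\}\Rightarrow c_i$ for $1\leq i\leq n$. Every $R[\neg c_i]$ is empty, so $\pi$, $\psi$ and $\beta$ prove all the $c_i$. Therefore PPL fails the Frequency Principle at every standard, and the bound $2/n$ cannot be improved for PPL.

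Take $n=4$ in CPL. Any three of the rules are coherent by Theorem \ref{T:limits}(1), and the four together are not. A hearing of all four keeps the first three. So no $c_i$ is proved, but $c_i\vee c_j$ is proved whenever $i\neq j$. If we add the priority $r_1>r_4$ then $r_1$ cannot be heard fourth, and $c_1$ is proved.

\section{Properties of Coherent Plausible Logic (CPL)}\label{S:properties}

Unless a restriction is stated, $J$ is any standard and $\D$ is any description, propositional or first-order. We begin with the replacement for strong 2-consistency.

\begin{Thm}[Coherence]\label{T:coh}
Each $\D(\hat\alpha)$ is coherent. If $R$ is finite then a single urn fits all the conclusions of $\varphi$, $\hat\pi$, $\hat\psi$ and $\hat\beta$.
\end{Thm}

The next two theorems are the counterparts of Billington's Theorems 7.2, 7.3 and 7.6.

\begin{Thm}[Right Weakening]\label{T:rw}
If $\hat\alpha\vdash f$ and $\Ax\cup\{f\}\models g$ then $\hat\alpha\vdash g$. In particular, $\D(\hat\alpha)$ is closed under conjunction with facts and under the strict rules whose consequents are formulas.
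\end{Thm}

\begin{Thm}[Hierarchy]\label{T:hier}
$\D(\varphi)\subseteq\D(\hat\pi)\subseteq\D(\hat\psi)\subseteq\D(\hat\beta)$. If $>$ is empty then $\D(\hat\pi)=\D(\hat\psi)$.
\end{Thm}

A logic could achieve coherence by retreating to the facts whenever it meets a conflict. The following results show that CPL does not do this.

\begin{Thm}[Retained Conclusions]\label{T:keep}\
\begin{compactenum}[1)]
\item Let $r\in D_\alpha$ be strict or defeasible. Suppose that every minimal incoherent subset of $U_\alpha$ that contains $r$ also contains a rule inferior to $r$. Then $\hat\alpha\vdash f$ whenever $\Ax\cup\{c(r)\}\models f$.
\item If $R_0$ is coherent, then $\hat\alpha\vdash f$ iff $f$ is a fact or $R_0^+[f]\neq\{\}$. Any urn that fits the non-strict rules of $R_0$ fits all of $R_0$, and so shows that $R_0$ is coherent.
\item Let $\D_1$ and $\D_2$ be finite propositional descriptions with no atom or rule in common, and let $f$ contain no atom of $\D_2$. Then $\hat\alpha$ proves $f$ from $\D_1$ iff it proves $f$ from their componentwise union.
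\end{compactenum}
\end{Thm}

By part (2), any finite coherent set $F$ is proved in full from the rules $\{\}\Rightarrow f$ with $f\in F$. So a finite set of formulas can be proved together in CPL exactly when it is coherent.

\begin{Thm}[Comparison with PPL]\label{T:compare}
Let $\D$ be a plausible theory.
\begin{compactenum}[1)]
\item $\D(\hat\alpha)\subseteq\D(\alpha)$.
\item If $R_0$ is coherent then $\D(\hat\alpha)=\D(\alpha)$.
\item Suppose $\D$ is finite and literal, and either $\alpha=\pi$ or $\D$ is acyclic. Then $\hat\alpha$ and $\alpha$ prove the same literals.
\end{compactenum}
\end{Thm}

The inclusion in part (1) can be strict even when only two rules conflict. From $\{\}\Rightarrow a\wedge b$ and $\{\}\Rightarrow\neg a$, PPL proves $b$ and CPL does not.

\begin{Thm}[Decisiveness and Complexity]\label{T:complex}\
\begin{compactenum}[1)]
\item For finite propositional descriptions, $\hat\alpha\vdash f$ is decidable whenever membership of rational numbers in $J$ is. If $\inf J$ is rational then the problem is in $\Pi^p_2$. For the majority and two-thirds standards it is $\Pi^p_2$-complete.
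\item For finite literal descriptions and literals $f$, it is decidable in polynomial time.
\item For finite plausible theories, each of $\psi\vdash f$ and $\beta\vdash f$ is PSPACE-complete. Hardness holds for literal descriptions without axioms and for atoms $f$.
\end{compactenum}
\end{Thm}

Thus $\hat\psi$ and $\hat\beta$ are easier than their originals unless $\Pi^p_2=\mathrm{PSPACE}$. There is no such gain for $\pi$, which by Lemma \ref{L:unique} is decidable in polynomial time with an NP oracle.

\begin{Thm}[The Principles]\label{T:main}\
\begin{compactenum}[1)]
\item If $2/3\in J$ then $\CPL_J$ satisfies P1 to P11 and the Frequency Principle at $J$. If also $\inf J$ is rational, then its restriction to finite propositional descriptions satisfies these and P12.
\item If $2/3\notin J$ then no logic with a plausible algorithm satisfies both P8 and the Frequency Principle at $J$.
\end{compactenum}
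\end{Thm}

Part (2) is Theorem \ref{T:limits}(2). We check part (1) here.

Axioms and defeasible rules are distinct, $\varphi$ identifies the factual conclusions, and no number is attached to a rule or a conclusion. This gives P1. The coherence test does count formulas, but Billington (2017, Subsection 3.1) allows numbers to be used inside a deduction. P2 holds in the same sense as for PPL. The support for a non-fact is its team, the opposition comes from $U_\alpha$, and to outweigh is to win.

Subsection \ref{S:nonmon} gives P3, Subsection \ref{S:ambiguity} gives P9, and Subsection \ref{S:seven} gives P11. Subsection \ref{S:lottery} gives P5, P10, the first half of P4, and the second half of P8. All these witnesses are finite and propositional. P6 holds by definition, and Theorem \ref{T:rw} gives P7 and the rest of P4. Theorem \ref{T:coh} gives the Frequency Principle, and with it the rest of P8. Finally, Theorem \ref{T:complex}(1) gives P12.

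\section{Conclusion}\label{S:conclusion}

Billington's principles remain jointly satisfiable when pairwise consistency is strengthened to joint probability, and $2/3$ is the exact limit. CPL attains this limit while keeping the rules of PPL and a hierarchy of algorithms.

Two questions remain. We have proved termination only for finite propositional descriptions. PPL also has finite evaluations on some infinite theories, where a hearing may involve infinitely many rules, and we do not know how far termination can be extended there. Also, we do not claim that CPL keeps a maximal coherent subset of the conclusions of PPL. A refinement that can keep part of a defeated consequent, such as $b$ from $a\wedge b$, would be useful.

\appendix
\section*{The Appendices}

\section{Proof of Lemma \ref{L:urn} and Theorems \ref{T:limits} and \ref{T:coh} to \ref{T:keep}}

\begin{proof}[Proof of Lemma \ref{L:urn}]
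Every urn fits the empty set, so let $F=\{f_1,\dots,f_m\}$ with $m\geq1$. Form the $0$--$1$ matrix $B$ whose rows are the distinct vectors of truth values that worlds give to $f_1,\dots,f_m$. By the minimax theorem,
\[
\max_p\min_i\,(p^{\mathsf T}B)_i=\min_q\max_j\,(Bq)_j,
\]
where $p$ and $q$ range over probability vectors. Both optima are attained at rational vectors, since they solve rational linear programs. A rational $p$ corresponds to an urn, and $p^{\mathsf T}B$ gives the frequencies. A rational $q$ corresponds to a list, and $Bq$ gives the scores. As $J$ is closed upwards in $[0,1]$, both conditions of the lemma say that the common value is in $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:limits}]
(1) Put one common world for each pair into the urn. Each formula is true in at least $n-1$ of the $n(n-1)/2$ entries.

(2) On a list of three jointly unsatisfiable conclusions every score is at most $2/3$. Some score is in $J$, so $2/3\in J$.

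(3) Let $n=2m+1$ and list all disjunctions of $m+1$ outcomes. Every world has score $(m+1)/(2m+1)$, so this number is in $J$. These numbers tend to $1/2$.
\end{proof}

\begin{Lem}\label{L:chain}
$S_\pi\subseteq S_\psi\subseteq S_\beta\subseteq U_\beta\subseteq U_\psi\subseteq U_\pi=R_0$, and every value of every $G_\gamma$ is a subset of $R_0$. If $>$ is empty then $S_\pi=S_\psi$ and $U_\pi=U_\psi$.
\end{Lem}

\begin{proof}
The operators $G_\pi$, $G_\psi$, $G_\beta$ and $G_{\beta'}$ coincide; call them $G$. As $>$ is acyclic,
\[
\Foe(\pi',f,r)\subseteq\Foe(\psi',f,r)\subseteq\Foe(\beta',f,r).
\]
Hence $G(X)\subseteq G_{\psi'}(X)\subseteq G_{\pi'}(X)=R_0$ for all $X$. Applying $G$ gives $G(G_{\pi'}(X))\subseteq G(G_{\psi'}(X))\subseteq G(G(X))$. So the least fixed points satisfy $S_\pi\subseteq S_\psi\subseteq S_\beta$.

The set $U_\beta=G(S_\beta)$ is a fixed point of $G\circ G$, and so contains $S_\beta$. Also $G(S_\beta)\subseteq G(S_\psi)\subseteq G_{\psi'}(S_\psi)=U_\psi\subseteq R_0$. If $>$ is empty then $G_{\psi'}=G_{\pi'}$.
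\end{proof}

\begin{Lem}\label{L:hearing}
A set of rules that contains no infinite ascending chain can be ordered as a hearing. The rules kept in a hearing form a coherent set.
\end{Lem}

\begin{proof}
On such a set $W$ define ordinals by $\rho(s)=\sup\{\rho(t)+1:t\in W,\ t>s\}$. Order $W$ by $\rho$, breaking ties by any well-ordering. For the second claim, a non-empty finite set of kept rules has a last member. It is contained in the coherent set that caused that member to be kept.
\end{proof}

\begin{Lem}\label{L:win}
Suppose $S\subseteq U$ and $f$ wins for $(S,U)$.
\begin{compactenum}[1)]
\item If $S\subseteq S'\subseteq U'\subseteq U$ and $\Ax\cup\{f\}\models g$, then $g$ wins for $(S',U')$.
\item $f$ passes the $\alpha$-test for $(S,U)$.
\end{compactenum}
Consequently $M_\alpha$ is increasing, and $M_\alpha(X)\subseteq S_\alpha$ for $X\subseteq S_\alpha$.
\end{Lem}

\begin{proof}
Both parts are clear if $f$ is a fact. So suppose it is not, and let $T=S^+[f]$.

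(1) We have $T\subseteq S'^{+}[g]$. So a hearing between $S'^{+}[g]$ and $U'$ lies between $T$ and $U$. It keeps a member of $T$, which is a member of $S'^{+}[g]$.

(2) $T$ is not empty, since otherwise the empty hearing would defeat $f$. Assume that some $s\in U[\neg f]$ is inferior to no member of $T$. Note that $s\notin T$. By the chain condition and Lemma \ref{L:hearing}, order $T$ as a hearing, and then put $s$ in front. The result is a hearing. It keeps $s$, because $c(s)$ is true in some world. For $t\in T$ no world satisfies both $c(s)$ and $c(t)$, so it keeps no member of $T$. This is a contradiction. Hence $f$ passes the test, with any member of $T$ as $r$.

Part (1) shows that $M_\alpha$ is increasing. By part (2), $M_\alpha(X)\subseteq N_\alpha(X,U_\alpha)\subseteq N_\alpha(S_\alpha,U_\alpha)=S_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rw}]
The first claim is a case of Lemma \ref{L:win}(1). If $g$ is a fact then $\Ax\cup\{f\}\models f\wedge g$. The consequent of a strict rule either is a fact or follows from $\Ax$ and its one antecedent.
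\end{proof}

\begin{proof}[Proof of Theorem \ref{T:hier}]
Facts always win. Let $(\alpha,\lambda)$ be $(\pi,\psi)$ or $(\psi,\beta)$, and put $X=D_\lambda\cap S_\alpha$. By Lemma \ref{L:chain}, $X\subseteq D_\lambda\subseteq U_\lambda\subseteq U_\alpha$. So by Lemma \ref{L:win},
\[
M_\alpha(X)\subseteq M_\lambda(D_\lambda)\cap S_\alpha=X.
\]
Hence $D_\alpha\subseteq X\subseteq D_\lambda$. By Lemma \ref{L:win}(1) again, a formula that wins for $(D_\alpha,U_\alpha)$ wins for $(D_\lambda,U_\lambda)$. The last claim follows from the last claim of Lemma \ref{L:chain}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:coh}]
By Theorem \ref{T:hier} we need consider only $\hat\beta$. Let $F$ be a finite subset of $\D(\hat\beta)$, or all of $\D(\hat\beta)$ if $R$ is finite. By Lemma \ref{L:urn} it is enough to find an urn that fits $F$. Facts have frequency $1$ in every urn, so we may remove them from $F$.

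Let $W=\bigcup_{f\in F}D_\beta^+[f]$. It has no infinite ascending chain, by the chain condition or by finiteness, so we can order it as a hearing. For every $f\in F$ we have $D_\beta^+[f]\subseteq W\subseteq U_\beta$. So this one hearing keeps a rule $r_f\in D_\beta^+[f]$ for every $f\in F$.

The set $\{r_f:f\in F\}$ is finite, and it is coherent by Lemma \ref{L:hearing}. By Lemma \ref{L:urn} some urn fits it. Each $f$ is true in every world where $c(r_f)$ is true, so that urn fits $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:keep}]
(1) Assume that a hearing $W\subseteq U_\alpha$ contains $r$ and does not keep it. The set $V$ of rules kept before $r$ is coherent and $V\cup\{r\}$ is not. So $V\cup\{r\}$ has a finite incoherent subset, and hence a minimal one, which must contain $r$. Its other members precede $r$, so none of its members is inferior to $r$. This contradicts the hypothesis.

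Thus every hearing within $U_\alpha$ that contains $r$ keeps it. The hearing $(r)$ shows that $c(r)$ is true in some world. So $r\in D_\alpha^+[f]$, and $f$ wins.

(2) If $R_0$ is coherent then every hearing within $U_\alpha\subseteq R_0$ keeps all its rules. So for $S\subseteq S_\alpha$, a formula $f$ wins for $(S,U_\alpha)$ iff it is a fact or $S^+[f]\neq\{\}$. This is the $\pi'$-test. Hence $D_\alpha$ is a fixed point of $N_{\pi'}(\cdot,U_\alpha)$, and so contains $R_0$. By Lemma \ref{L:chain}, $D_\alpha=R_0$, which proves the first claim.

Now suppose an urn fits the non-strict rules of $R_0$. We use induction on the stage at which a strict rule $r$ enters the least fixed point $R_0$. If $r$ has no antecedent, or its antecedent is a fact, then $c(r)$ is true in every world. Otherwise its antecedent, and hence $c(r)$, follows from $\Ax$ and the consequent of a rule that entered earlier. In both cases the frequency of $c(r)$ is in $J$.

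(3) Write $R_1$ and $R_2$ for the two sets of rules, and $R$ for their union. Call a formula \emph{local} if it has no atom of $\D_2$. A world of $\D_1$ and a world of $\D_2$ can be merged into a world of the union, which agrees with the first on local formulas and with the second on the atoms of $\D_2$.

So a local formula $g$ is a fact of the union iff it is a fact of $\D_1$. If it is not a fact then $R[g]$, computed in the union, equals $R_1[g]$, computed in $\D_1$. If $\neg g$ is a fact then $g$ has an empty team in both descriptions, and otherwise $R[\neg g]=R_1[\neg g]$. Therefore $g$ passes a test for $(S,U)$ in the union iff it passes that test for $(S\cap R_1,U\cap R_1)$ in $\D_1$. So intersection with $R_1$ commutes with each $N_\gamma$, and hence with each stage of the iterations in Definition \ref{D:test}. In particular $S_\alpha\cap R_1$ and $U_\alpha\cap R_1$ are the corresponding sets of $\D_1$.

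A set $K\subseteq R$ is coherent iff $K\cap R_1$ and $K\cap R_2$ are coherent in their own descriptions. One direction is clear. For the other, take urns that fit the two parts and merge each entry of the first with each entry of the second. This preserves the frequencies of both parts.

It follows that a hearing of the union keeps the same rules of $R_1$ as its restriction to $R_1$ does. Also each hearing of $\D_1$ is a hearing of the union. So a local formula wins for $(S,U)$ iff it wins for $(S\cap R_1,U\cap R_1)$ in $\D_1$. Hence intersection with $R_1$ also commutes with $M_\alpha$ and its iteration, and the claim follows.
\end{proof}

\section{Proof of Theorem \ref{T:compare}}

We must relate the fixed points to the histories of PPL.

\begin{Lem}\label{L:sandwich}
In a plausible theory the following hold for each $\gamma$.
\begin{compactenum}[1)]
\item If $f$ passes the $\gamma$-test for $(S_\gamma,U_\gamma)$ then $\gamma\vdash f$.
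\item If $\gamma'\vdash f$ then $f$ passes the $\gamma'$-test for $(U_\gamma,S_\gamma)$.
\end{compactenum}
\end{Lem}

\begin{proof}
For ordinals $\xi$ and $\eta$ put
\[
S^\xi=\bigcup_{\zeta<\xi}G_\gamma(U^\zeta),\qquad
U^\xi=G_{\gamma'}(S^\xi),\qquad
S^{\xi,\eta}=\bigcup_{\zeta<\eta}N_\gamma(S^{\xi,\zeta},U^\xi).
\]
As $\xi$ grows, $S^\xi$ increases to $S_\gamma$ and $U^\xi$ decreases to $U_\gamma$. As $\eta$ grows, $S^{\xi,\eta}$ increases to $G_\gamma(U^\xi)\subseteq S_\gamma$.

We give ranks to some history entries. Ranks are ordered lexicographically, with $-1$ below every ordinal. For $t\in S_\gamma$, the rank of $\gamma t$ is the least $(\xi,\eta)$ with $t\in N_\gamma(S^{\xi,\eta},U^\xi)$. For $s\notin U_\gamma$, the rank of $\gamma's$ is $(\xi,-1)$, where $\xi$ is least with $s\notin U^\xi$. We prove two statements together.
\begin{compactenum}[(A)]
\item If $g$ passes the $\gamma$-test for $(S^{\xi,\eta},U^\xi)$, and every entry of $H$ has a rank that is at least $(\xi,\eta)$, then $(\gamma,H)\vdash g$.
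\item If $g$ fails the $\gamma'$-test for $(U^\xi,S^\xi)$, and every entry of $H$ has a rank that is at least $(\xi,-1)$, then $(\gamma',H)\nvdash g$.
\end{compactenum}
The proof is by induction along the well-founded recursion of Definition \ref{D:PPL}. The induction hypothesis has the following consequence for each recursive call made from the present one.
\begin{quote}
$(*)$ Let $e\notin H$ have a rank no greater than that of any entry of $H$. If $e=\gamma t$ then $(\gamma,H+e)\vdash A(t)$. If $e=\gamma's$ then $(\gamma',H+e)\nvdash A(s)$.
\end{quote}
Indeed, if $\gamma t$ has rank $(\xi_1,\eta_1)$ then (A) applies, with these indices, to every member of $A(t)$. If $\gamma's$ has rank $(\xi_1,-1)$ then $s\notin U^{\xi_1}=N_{\gamma'}(U^{\xi_1},S^{\xi_1})$, so (B) applies to some member of $A(s)$.

\emph{Proof of} (A). We may suppose $g$ is not a fact. Let $r$ witness the test. For each $t$ in the team of $g$ in $S^{\xi,\eta}$, including $r$, the rank of $\gamma t$ is below $(\xi,\eta)$. So $\gamma t\notin H$, and $(\gamma,H+\gamma t)\vdash A(t)$ by $(*)$. Take $s\in\Foe(\gamma,g,r)$. If $s\in U^\xi$ then it is inferior to such a $t$, and so is beaten. If $s\notin U^\xi$ then the rank of $\gamma's$ is at most $(\xi,-1)$. So $\gamma's\notin H$, and $s$ is disabled by $(*)$.

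\emph{Proof of} (B). Here $g$ is not a fact. Assume $(\gamma',H)\vdash g$, with witness $r$. If $t\in R^+[g]-U^\xi$ then the rank of $\gamma't$ is at most $(\xi,-1)$. So either $\gamma't\in H$, or $(\gamma',H+\gamma't)\nvdash A(t)$ by $(*)$. Such a $t$ can neither be the witness nor beat a foe. In particular $r\in U^\xi$.

Since the test fails, some $s\in S^\xi\cap\Foe(\gamma',g,r)$ is inferior to no member of the team of $g$ in $U^\xi$. So $s$ is not beaten. As $s\in S^\xi$, the rank of $\gamma s$ is below $(\xi,-1)$. Hence $\gamma s\notin H$, and $(\gamma,H+\gamma s)\vdash A(s)$ by $(*)$. So $s$ is not disabled either, which is a contradiction.

The lemma follows by taking $H=()$ and large enough $\xi$ and $\eta$.
\end{proof}

\begin{Lem}\label{L:unique}
Let $\D$ be a plausible theory. Suppose $\alpha=\pi$, or $\D$ is finite, literal and acyclic. Then $\alpha\vdash f$ iff $f$ passes the $\alpha$-test for $(S_\alpha,U_\alpha)$.
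\end{Lem}

\begin{proof}
One direction is Lemma \ref{L:sandwich}(1). By Lemma \ref{L:sandwich}(2) with $\gamma=\alpha'$, if $\alpha\vdash f$ then $f$ passes the $\alpha$-test for $(U_{\alpha'},S_{\alpha'})$. Both this pair and $(S_\alpha,U_\alpha)$ are solutions $(X,Y)$ of
\[
X=G_\alpha(Y),\qquad Y=G_{\alpha'}(X).
\]
So it is enough to show that the solution is unique. For $\alpha=\pi$ this holds because $G_{\pi'}$ is constant.

In the other case, note that a solution satisfies $X=N_\alpha(X,Y)$ and $Y=N_{\alpha'}(Y,X)$. If the atom of a literal $l$ occurs in $\Ax$, then the outcome of a test on $l$ does not depend on $X$ or $Y$. Otherwise it depends only on the rules whose consequents have the same atom as $l$. By induction along a topological order of the atoms, any two solutions agree on all rules whose consequents have a given atom.
\end{proof}

\begin{Lem}\label{L:literal}
In a literal description, $\hat\alpha$ proves a literal iff it passes the $\alpha$-test for $(S_\alpha,U_\alpha)$.
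\end{Lem}

\begin{proof}
Let $S\subseteq U$, and let $l$ be a literal that is not a fact and passes the $\alpha$-test for $(S,U)$. Then $T=S^+[l]$ is not empty, so the atom of $l$ does not occur in $\Ax$. Hence $R[l]$ consists of the rules with consequent $l$, and $R[\neg l]$ of those with the complementary consequent. By the test, each member of $U[\neg l]$ is inferior to a member of $T$.

Take a hearing between $T$ and $U$, and let $t$ be its first member from $T$. No rule of $U[\neg l]$ precedes $t$. The rules kept before $t$ are coherent, so their consequents and $\Ax$ contain no complementary pair. Adding $l$ creates none. One world therefore satisfies all these literals, and $t$ is kept.

Together with Lemma \ref{L:win}(2), this shows that a literal wins iff it passes the $\alpha$-test. Hence $M_\alpha$ agrees with $N_\alpha(\cdot,U_\alpha)$ on subsets of $S_\alpha$, and $D_\alpha=G_\alpha(U_\alpha)=S_\alpha$.
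\end{proof}

\begin{proof}[Proof of Theorem \ref{T:compare}]
(1) If $\hat\alpha\vdash f$ then $f$ passes the $\alpha$-test for $(D_\alpha,U_\alpha)$, by Lemma \ref{L:win}(2). So it passes for $(S_\alpha,U_\alpha)$, and Lemma \ref{L:sandwich}(1) applies.

(2) If $\alpha\vdash f$ then $f$ passes the $\alpha$-test for $(U_{\alpha'},S_{\alpha'})$, by Lemma \ref{L:sandwich}(2). By Lemma \ref{L:chain}, $U_{\alpha'}\subseteq R_0$. So $f$ is a fact or $R_0^+[f]\neq\{\}$, and $\hat\alpha\vdash f$ by Theorem \ref{T:keep}(2).

(3) Combine Lemmas \ref{L:unique} and \ref{L:literal}.
\end{proof}

\section{Proof of Theorem \ref{T:complex}}

\begin{proof}[Proof of part (1), upper bounds]
All the iterations are finite and there are finitely many hearings. Coherence is decided by computing the rational value in the proof of Lemma \ref{L:urn} and asking whether it is in $J$. This gives decidability.

Suppose $\inf J$ is rational. Then coherence of $m$ formulas is in NP, by the usual argument for probabilistic satisfiability (Georgakopoulos, Kavvadias, \& Papadimitriou, 1988). By Carath\'eodory's theorem, an optimal vector of frequencies is a convex combination of the truth vectors of at most $m+1$ worlds. Guess these worlds, check them against $\Ax$, and solve the linear program restricted to them.

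With an NP oracle we can therefore do the following in polynomial time: recognise facts, compute each $R[g]$, compute $S_\alpha$ and $U_\alpha$, and find the rules kept in a given hearing.

To verify $\hat\alpha\nvdash f$, guess $S\subseteq S_\alpha$ and one antecedent of each rule outside $S$. For each of these formulas, and for $f$, check that it is not a fact and guess a hearing that shows it does not win for $(S,U_\alpha)$. If the checks succeed then $M_\alpha(S)\subseteq S$. So $D_\alpha\subseteq S$, and $\hat\alpha\nvdash f$ by Lemma \ref{L:win}(1). Conversely, if $\hat\alpha\nvdash f$ then the checks can succeed with $S=D_\alpha$. Thus unprovability is in $\Sigma^p_2$.
\end{proof}

\begin{proof}[Proof of part (1), hardness]
Deciding the truth of $\forall x_1\dots\forall x_n\exists\bar y\,\chi$, where $\chi$ is propositional and $n\geq1$, is $\Pi^p_2$-complete (Wrathall, 1976). Put $(m,k)=(n+1,1)$ for the majority standard and $(m,k)=(2,n)$ for the two-thirds standard. In both cases $m/(2m-1)\in J$.

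Take new atoms $z,w,u_1,\dots,u_m$, and let $o_j$ say that $u_j$ is the only true atom among $u_1,\dots,u_m$. The description has no axioms or priorities. Its rules are defeasible, have no antecedents, and have the consequents
\[
z\wedge x_i\ \text{ and }\ z\wedge\neg x_i\quad(1\leq i\leq n),\qquad
\neg z\vee o_j\quad(1\leq j\leq m),\qquad
z\wedge w\wedge\chi.
\]
Call the last rule $t$. We have $D_\alpha=U_\alpha=R$. The team of $w$ is $\{t\}$ if $\chi$ is satisfiable and is empty otherwise. We show that $\hat\alpha\vdash w$ iff the quantified formula is true.

Given values for $\bar x$ and $\bar y$, form an urn with $2m-1$ entries. For $j\leq m$, the $j$th entry has those values and makes $z$, $w$ and $o_j$ true. The other $m-1$ entries make $z$ false. Each $\neg z\vee o_j$ has frequency $m/(2m-1)$. So does each consequent of the first kind that matches the values, and so does $c(t)$ if the values satisfy $\chi$.

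Suppose the quantified formula is true, and take a hearing that contains $t$. For each $i$ it keeps at most one of the two rules about $x_i$. Choose values for $\bar x$ that match the rules kept before $t$, and values for $\bar y$ that then satisfy $\chi$. The urn above shows that $t$ is kept. Hence $\hat\alpha\vdash w$.

Suppose instead that some values for $\bar x$ make $\chi$ unsatisfiable. Hear the $n$ matching rules, then the $m$ rules for $\neg z\vee o_j$, and then $t$. The urn above shows that all the rules before $t$ are kept. List the $n$ matching consequents and $c(t)$ once each, and each $\neg z\vee o_j$ exactly $k$ times. A world with $z$ true satisfies at most $n+k$ entries, and a world with $z$ false satisfies $mk$. For the majority standard every score is at most $(n+1)/(2n+2)$. For the two-thirds standard every score is at most $2n/(3n+1)$. In neither case is a score in $J$, so $t$ is not kept and $\hat\alpha\nvdash w$.
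\end{proof}

\begin{proof}[Proof of part (2)]
Use Lemma \ref{L:literal}. Each test on a literal takes polynomial time, and each of the two nested iterations in Definition \ref{D:test} has at most $|R|+1$ stages.
\end{proof}

\begin{proof}[Proof of part (3)]
A history has at most $2|R|$ entries, and classical entailment is decidable in polynomial space. So a depth-first evaluation of Definition \ref{D:PPL} uses polynomial space.

For hardness, let $(V,E)$ be a directed graph. For $X\subseteq V$, call $(v,X)$ \emph{good} iff $v\notin X$ and there is no arc $(v,w)$ for which $(w,X\cup\{v\})$ is good. This describes Generalized Geography, in which two players alternately extend a directed path without repeating a vertex, and a player who cannot move loses. The player who opens at $v_0$ wins iff $(v_0,\{\})$ is good. Deciding this is PSPACE-complete, even for bipartite graphs (Lichtenstein \& Sipser, 1980).

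Given a bipartite instance, take atoms $x_v$, $y_v$ and $z_v$ for each vertex $v$. For each atom $p$ include $d_p:\{\}\Rightarrow p$. For each vertex $v$ and each arc $(v,w)$ include
\[
g_v:\{y_v\}\Rightarrow\neg x_v,\qquad
h_v:\{z_v\}\Rightarrow\neg y_v,\qquad
e_{vw}:\{x_w\}\Rightarrow\neg z_v.
\]
Make $d_p$ inferior to every rule with consequent $\neg p$. There are no other priorities and no axioms.

Let $\gamma\in\{\psi,\psi',\beta,\beta'\}$. Then $R^+[p]=\{d_p\}$ and $\Foe(\gamma,p,d_p)=R[\neg p]$, and no foe can be beaten. So if $H$ mentions none of the rules $d_p$, then
\begin{equation}\label{E:step}
(\gamma,H)\vdash p\quad\text{iff}\quad
\text{for each rule }s:\{q\}\Rightarrow\neg p,\ \ \gamma's\notin H\text{ and }(\gamma',H+\gamma's)\nvdash q.
\end{equation}

Fix $\alpha\in\{\psi,\beta\}$. Put $\gamma_v=\alpha$ if $v$ is on the same side of the bipartition as $v_0$, and $\gamma_v=\alpha'$ otherwise. Consider a directed walk $v_0,\dots,v_k$ in which $v_0,\dots,v_{k-1}$ are distinct. Let $X=\{v_0,\dots,v_{k-1}\}$, and let $H$ be the concatenation, for $i<k$, of the triples
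\[
(\gamma_{v_i}'\,g_{v_i},\ \ \gamma_{v_i}\,h_{v_i},\ \ \gamma_{v_i}'\,e_{v_iv_{i+1}}).
\]
Write $v=v_k$ and $\gamma=\gamma_v$. We claim that $(\gamma,H)\vdash x_v$ iff $(v,X)$ is good, and use induction on $|V-X|$.

If $v\in X$ then $\gamma'g_v\in H$, and both sides are false. Otherwise $H$ mentions none of $g_v$, $h_v$ and the $e_{vw}$. Three applications of \eqref{E:step} give
\begin{align*}
(\gamma,H)\vdash x_v
&\iff(\gamma',H+\gamma'g_v)\nvdash y_v\\
&\iff(\gamma,H+\gamma'g_v+\gamma h_v)\vdash z_v\\
&\iff(\gamma',H+\gamma'g_v+\gamma h_v+\gamma'e_{vw})\nvdash x_w\ \text{ for every arc }(v,w).
\end{align*}
Since the graph is bipartite, $\gamma'=\gamma_w$. By the induction hypothesis, the last line says that no $(w,X\cup\{v\})$ with $(v,w)\in E$ is good. This proves the claim. Taking $k=0$, we see that $\alpha\vdash x_{v_0}$ iff $(v_0,\{\})$ is good.
\end{proof}

\section*{References}
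\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Alchourr\'on, C. E., \& Makinson, D. (1985). On the logic of theory change: Safe contraction. \emph{Studia Logica, 44}, 405--422.
\item Billington, D. (2017). Principles and examples of plausible reasoning and propositional plausible logic. arXiv:1703.01697.
\item Billington, D. (2026). Plausible reasoning and first-order plausible logic. arXiv:2604.19036.
\item Brewka, G. (1989). Preferred subtheories: An extended logical framework for default reasoning. In \emph{Proceedings of IJCAI-89}, 1043--1048.
\item Georgakopoulos, G., Kavvadias, D., \& Papadimitriou, C. H. (1988). Probabilistic satisfiability. \emph{Journal of Complexity, 4}, 1--11.
\item Gottlob, G. (1992). Complexity results for nonmonotonic logics. \emph{Journal of Logic and Computation, 2}, 397--425.
\item Kelley, J. L. (1959). Measures on Boolean algebras. \emph{Pacific Journal of Mathematics, 9}, 1165--1177.
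\item Knight, K. (2002). Measuring inconsistency. \emph{Journal of Philosophical Logic, 31}, 77--98.
\item Kyburg, H. E. (1961). \emph{Probability and the Logic of Rational Belief}. Wesleyan University Press.
\item Lichtenstein, D., \& Sipser, M. (1980). GO is polynomial-space hard. \emph{Journal of the ACM, 27}, 393--401.
\item Maher, M. J. (2001). Propositional defeasible logic has linear complexity. \emph{Theory and Practice of Logic Programming, 1}, 691--711.
\item Maher, M. J., \& Governatori, G. (1999). A semantic decomposition of defeasible logics. In \emph{Proceedings of AAAI-99}, 299--305.
\item Scott, D. (1964). Measurement structures and linear inequalities. \emph{Journal of Mathematical Psychology, 1}, 233--247.
\item van Eijck, J., \& Renne, B. (2014). Belief as willingness to bet. arXiv:1412.5090.
\item Van Gelder, A. (1993). The alternating fixpoint of logic programs with negation. \emph{Journal of Computer and System Sciences, 47}, 185--221.
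\item Wrathall, C. (1976). Complete sets and the polynomial-time hierarchy. \emph{Theoretical Computer Science, 3}, 23--33.
\end{list}

\end{document}
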